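\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\HH}{^{\mathrm H}}
\newcommand{\Zi}{\mathbb{Z}[\mathrm i]}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Polynomial-Complexity Capacity of Coded Unitarily Invariant Systems with QAM: A Logarithmic-Gap Characterization under LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the largest rate that a polynomial-complexity receiver can support in a coded unitarily invariant system with $Q$-ary quadrature amplitude modulation (QAM). The matrix is $M\times N$ and has mode signal-to-noise ratios (SNRs) $g_1,\dots,g_M$, where $N$, $Q$ and the $g_i$ are polynomially bounded in $M$. Under the learning-with-errors (LWE) assumption, we prove that no code can be decoded efficiently above
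$\sum_i\min\{\log(1+g_i),\log(QN)\}+O(M\log\log N)$
nats per channel use. Coding over independent matrices reaches this limit within $O(\log M)$ nats per receive antenna. The limit agrees, within $O(\log N)$ nats per symbol, with the area under the two transfer curves of orthogonal approximate message passing (OAMP). It can be an arbitrarily small fraction of the constrained capacity, even for QPSK when the load and the SNR grow. For quantum receivers, we show that coming within $O(\log N)$ nats per symbol of the constrained capacity in all such systems is equivalent to solving worst-case lattice problems within a polynomial factor. The converse is informative only when some mode SNR exceeds $QN$. It does not cover the limit in which the SNR stays fixed as $N$ grows.
\end{abstract}

\section{Introduction}

Suppose that a coded vector $\bm x\in\mathcal S^N$, with symbols in a finite constellation $\mathcal S$, is to be recovered from
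\begin{equation}\label{eq:sys}
\bm y=\bm A\bm x+\bm n .
\end{equation}
Here $\bm n$ is white Gaussian noise, and $\bm A\in\mathbb C^{M\times N}$ is right-unitarily invariant and known to the receiver. We use the name large unitarily invariant system (LUIS) of \cite{LLP}, but we allow the SNR, the constellation and the load $\beta=N/M$ to vary with $N$.

The model describes multiple-input multiple-output (MIMO) links, massive access and randomly precoded transmission \cite{RM}. Its usual benchmark is the constrained capacity $I(\bm x;\bm y|\bm A)$. Practical schemes are known to approach this benchmark in the following cases.
\begin{itemize}
\item If $\bm A$ is diagonal, codes for scalar channels suffice \cite{Arikan}.
\item For Gaussian signaling, linear minimum mean squared error (MMSE) filtering with successive cancellation is lossless \cite{VG}.
\item For discrete signaling, AMP \cite{AMPcap} and OAMP \cite{MaPing,LLP} reach the replica prediction of the constrained capacity if their state evolution has a unique fixed point. These results assume that state evolution holds with a decoder in the loop and that a matched code exists.
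\end{itemize}

The rate assigned to OAMP in \cite{LLP,RM} is the area under the lower of two transfer curves, one for the matrix and one for the constellation. We call it the \emph{OAMP area}. In general it can be far smaller than the constrained capacity. The goal set in \cite{LLP} is a code and a practical receiver that approach the constrained capacity. One therefore wants to know whether the shortfall belongs to OAMP or to every practical receiver. Hardness of uncoded detection does not answer this, because the code can be designed to make the receiver's task easy.

This paper shows that, under a standard cryptographic assumption, all but a logarithmic part of the shortfall is unavoidable. Let $g_1,\dots,g_M$ be the SNRs of the eigenmodes of $\bm A$, and let $\mathcal S$ be $Q$-QAM. Up to $O(M\log N)$ nats per channel use, our results read
\begin{align}
\text{constrained capacity}&\approx\min\Big\{\sum\nolimits_i\log(1+g_i),\ N\log Q\Big\},\label{eq:intro1}\\
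\text{best efficiently decodable rate}&\approx\sum\nolimits_i\min\{\log(1+g_i),\ \log Q\}.\label{eq:intro2}
\end{align}
An unrestricted receiver can use the surplus of a strong mode to make up for a weak one. Beyond the logarithmic term, an efficient receiver cannot. The results are as follows.
\begin{itemize}
\item Theorem~\ref{thm:conv} is a strong converse for every code and every polynomial-size receiver. It assumes LWE and polynomially bounded parameters. Subexponential LWE permits subexponential parameters.
\item Theorem~\ref{thm:ext} gives weaker bounds, under the same assumptions, for arbitrary fixed constellations and for efficient transmitters that know $\bm A$ and have feedback.
\item Theorem~\ref{thm:ach} matches the converse within $O(\log M)$ nats per receive antenna in fast fading. By Corollary~\ref{cor:area}, no efficient receiver exceeds the OAMP area by more than $O(\log N)$ nats per symbol, under the assumptions of Theorem~\ref{thm:conv}.
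\item Theorem~\ref{thm:equiv} shows that a hardness assumption is necessary. For quantum receivers it gives an unconditional equivalence with a worst-case lattice problem.
\end{itemize}
The converse says nothing beyond the Gaussian capacity unless some $g_i$ exceeds $QN$. In particular, it leaves open the fixed-SNR limit of \cite{LLP} and does not conflict with the results there.

The converse replaces the true channel by one that no efficient test can tell from it. In the substitute channel, the images of all QAM vectors lie close to a few cosets of an $M$-dimensional complex lattice. Its capacity is therefore small for every code. An efficient receiver must perform equally well on both channels.

As related work, optimum uncoded detection is NP-hard for worst-case matrices \cite{Verdu}. An average-case reduction from lattice problems to uncoded MIMO decoding was proposed in \cite{DG}, and its status is re-examined in \cite{Li}. Our tools come from cryptography. Replacing a function by an indistinguishable lossy one is the method of \cite{PW}. The LWE matrix of the form ``low rank plus noise'' is from \cite{GKPV}; see also \cite{BD}. Counting the images of short vectors under a small integer matrix appears in \cite{MP}. Lifting uniform variables on the torus to real Gaussian variables is used in \cite{GVV,VV}. The closest results \cite{VV,BRVV} concern the hardness of finding a bounded integer vector that a Gaussian matrix nearly annihilates. We are not aware of an earlier bound on the rate of all efficiently decodable codes for \eqref{eq:sys} that falls below the constrained capacity.

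\section{System Model and Preliminaries}

Logarithms are natural, and rates are in nats per use of \eqref{eq:sys}. We absorb the SNR into $\bm A$ and remove its left singular vectors, which the receiver knows. A codeword occupies $L\ge1$ channel uses:
\begin{equation}
\bm y_l=\bm A_l\bm x_l+\bm n_l,\qquad \bm A_l=\bm D\bm W_l,\qquad \bm D=\operatorname{diag}(\sqrt{g_1},\dots,\sqrt{g_M}).
\end{equation}
Here $M\le N$, the gains $g_1\ge\dots\ge g_M>0$ are deterministic, and the $\bm n_l$ are independent $\CN(\bm 0,\bm I)$. The matrix $\bm W_l$ consists of the first $M$ rows of an $N\times N$ Haar unitary matrix. The $\bm W_l$ are either independent (\emph{fast fading}) or all equal (\emph{static fading}). The model of \cite{LLP} has $L=1$.

Unless stated otherwise, $\mathcal S$ is square QAM of unit average energy, and $Q=|\mathcal S|\ge4$ is a power of $4$. Its spacing satisfies $\Delta^2=6/(Q-1)$. Every $\bm x\in\mathcal S^N$ obeys
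\begin{equation}\label{eq:qam}
\bm x=\tfrac{\Delta}{2}\bm u,\qquad \bm u\in\Zi^N,\qquad |u_j|^2\le2Q,\qquad\|\bm x\|^2\le3N .
\end{equation}
For each $Q'\in\{1,4,16,\dots,Q\}$, the constellation contains a square subgrid with $Q'$ points and squared spacing at least $6/Q'$.

We consider sequences of systems with $N\to\infty$. Their size is measured by
\[
P=NQ(1+g_1),
\]
and we always assume $\log P\le M$. A scheme of rate $R$ sends one of $e^{LR}$ equally likely messages. It is \emph{reliable} if its error probability tends to zero. It is \emph{efficient} if $L\le P^{O(1)}$ and the receiver is a circuit of size $P^{O(1)}$ with input $(\bm A_l,\bm y_l)_{l\le L}$. The circuit may depend on the code in any way. The encoder does not know the matrices, and its complexity is unrestricted. As usual in lattice reductions, we describe computations in exact arithmetic; $P^{O(1)}$ bits of precision change the probabilities involved negligibly.

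Define the clipped Gaussian capacity and the Gaussian capacity by
\begin{equation}
G(t)=\sum_{i=1}^M\min\{\log(1+g_i),\log t\},\qquad C_{\rm Gau}=G(\infty).
\end{equation}
Let $C_{\rm LUIS}=I(\bm x;\bm y|\bm A)$ for $\bm x$ uniform on $\mathcal S^N$.

\subsection{Constrained Capacity}

\begin{lemma}[Constrained Capacity]\label{lem:cap}
There is an absolute constant $c_0$ such that
\begin{equation}
\min\{C_{\rm Gau},\,N\log Q-M\log\beta\}-c_0M\ \le\ C_{\rm LUIS}\ \le\ \min\{C_{\rm Gau},\,N\log Q\}.
\end{equation}
The left side is achievable with $L=1$ by maximum-likelihood decoding.
\end{lemma}

\begin{IEEEproof}
The upper bound is standard. Let $\bm x,\bm x'$ be independent and uniform, and put $\xi=\E\exp(-\|\bm A(\bm x-\bm x')\|^2/4)$. The cutoff-rate bound \cite{Gallager} gives $C_{\rm LUIS}\ge-\log\xi$, and a random code of rate $R$ has error probability at most $e^R\xi$. Write $\bm x-\bm x'=\Delta\bm w$. Then $\bm w\in\Zi^N$ and $\|\bm w\|^2\le2NQ$, and each value of $\bm w$ has probability at most $Q^{-N}$.

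Let $\nu(t)$ count the points of $\Zi^N$ with squared norm at most $t$. For $s>0$ we have $\nu(t)\le e^{st}(\sum_{j\in\mathbb Z}e^{-sj^2})^{2N}$. The choices $e^{-s}=t/(2N)$ and $s=N/t$ give
\[
\nu(t)\le(110N/t)^t\quad(t\le N),\qquad \nu(t)\le(21t/N)^N\quad(t\ge N).
\]
We deduce that
\begin{equation}\label{eq:small}
\Pr\{\|\bm w\|^2\le t\}\le\big(252\,t/(NQ)\big)^M\qquad(t\ge M).
\end{equation}
For $t\ge N/12$, the bound $\nu(t)\le\nu(12t)$ shows that the probability is at most $\min\{1,(252t/(NQ))^N\}$. For $M\le t\le N/12$, we have $\nu(t)\le2^N$. The probability is then at most $2^{-N}(4/Q)^M\le(4M/(NQ))^M$.

Fix $\bm w\ne\bm 0$, and let $\bm h\sim\CN(\bm 0,\epsilon\bm I_N)$ with $\epsilon=\Delta^2\|\bm w\|^2/(4N)$. Then $\E e^{-\|\bm A\bm h\|^2}=\prod_i(1+\epsilon g_i)^{-1}$, and $\|\bm h\|^2\le\epsilon N$ with probability at least $1/2$. Unitary invariance gives
\[
\E\big[e^{-\Delta^2\|\bm A\bm w\|^2/4}\,\big|\,\bm w\big]\le2\prod_i(1+\epsilon g_i)^{-1}\le2\big(2NQ/\|\bm w\|^2\big)^Me^{-C_{\rm Gau}} .
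\]
The last step uses $\|\bm w\|^2/(2NQ)\le\min\{\epsilon,1\}$. By \eqref{eq:small}, each shell $2^{j-1}M<\|\bm w\|^2\le2^jM$ with $j\ge1$ contributes at most $2\cdot1008^Me^{-C_{\rm Gau}}$ to $\xi$. There are $O(\log P)=O(M)$ nonempty shells. The event $\|\bm w\|^2\le M$ contributes at most $(110\beta)^MQ^{-N}$. Adding these contributions proves the lemma.
\end{IEEEproof}

\subsection{Hardness Assumptions}

Let $q\ge k$ be a prime. The problem $\mathrm{LWE}(k,q)$ is to distinguish samples
\[
\big(\bm c_j,\ \bm b^{\rm T}\bm c_j/q+e_j \bmod 1\big),\qquad j=1,2,\dots,
\]
from samples whose second component is independent and uniform on $\mathbb R/\mathbb Z$. The secret $\bm b$ and the $\bm c_j$ are uniform on $\mathbb Z_q^k$, the $e_j$ are $\mathcal N(0,k/q^2)$, and all are independent.

\begin{assumption}[LWE]\label{as:poly}
For every constant $c$ and all large $k$, no circuit of size $k^c$ solves $\mathrm{LWE}(k,q)$ with advantage $1/k^{c}$ for any prime $k\le q\le k^c$.
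\end{assumption}

\begin{assumption}[Subexponential LWE]\label{as:sub}
For some $\kappa\in(0,1)$, the same statement holds with $\exp(k^\kappa)$ in place of $k^c$.
\end{assumption}

Let $\mathrm{GapSVP}_\gamma$ be the problem of approximating the minimum distance of an arbitrary lattice within a factor $\gamma$. Suppose that Assumption~\ref{as:poly} fails, for classical or for quantum circuits. Regev's reduction \cite{Regev} then gives, for some $c$, polynomial-size quantum circuits for $\mathrm{GapSVP}_{k^c}$ in infinitely many dimensions $k$.

We call a sequence of systems \emph{LWE-regular} if one of the following holds:
\begin{itemize}
\item Assumption~\ref{as:poly} is true and $P\le M^{O(1)}$;
\item Assumption~\ref{as:sub} is true and $\log P\le M^{\kappa/3}$.
\end{itemize}

\subsection{Two Elementary Bounds}

\begin{lemma}[Information and MSE]\label{lem:scalar}
Let $X$ be uniform on $\mathcal S$. If some function $\hat X$ of $Y$ has $\E|X-\hat X|^2\le v$, then
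\begin{equation}
I(X;Y)\ge1-v\qquad\text{and}\qquad I(X;Y)\ge\min\{\log Q,\log(1/v)\}-2 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The real and imaginary parts of $X$ are independent weighted sums of independent signs. Hence $\E e^{2\operatorname{Re}(\bar tX)}\le e^{|t|^2}$ for all $t\in\mathbb C$. The Donsker--Varadhan inequality gives $I(X;Y)\ge\E[2\operatorname{Re}(\bar{\hat X}X)-|\hat X|^2]\ge1-v$.

The second bound is the dithering argument of \cite{OW}. Adding to $X$ an independent variable, uniform on a centered $\Delta\times\Delta$ square, gives $H(X|Y)+\log\Delta^2\le\log(\pi e(v+\Delta^2/6))$. Now use $Q\Delta^2\ge6$ and $v+\Delta^2/6\le\frac73\max\{v,1/Q\}$.
\end{IEEEproof}

Let $\bm Z$ be $m\times n$, $m\le n$, with independent circular Gaussian entries of a common variance at least one. Its smallest singular value satisfies
\begin{equation}\label{eq:smin}
\Pr\{s_{\min}(\bm Z)^{-2}>m/t\}\le mt .
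\end{equation}
Indeed, $\operatorname{tr}(\bm Z\bm Z\HH)^{-1}=\sum_id_i^{-2}$, where $d_i$ is the distance of row $i$ from the span of the other rows, and $\Pr\{d_i^2\le t\}\le t$.

For $m=M$ and $n=N$, the Gram--Schmidt process on the rows gives $\bm Z=\bm T\bm W$. The factor $\bm T$ is lower triangular, and $\bm W$ has the law of $\bm W_l$. A subscript $[n]$ denotes the first $n$ entries of a vector, or the leading $n\times n$ block of a matrix.

\section{Area Property of OAMP}

We recall the transfer curves of \cite{LLP}. The constellation curve $\phi(\rho)$ is the MMSE of a uniform symbol of $\mathcal S$ in Gaussian noise at SNR $\rho$. For the matrix curve, put $g_i=0$ for $M<i\le N$ and define
\begin{equation}
\hat\gamma(p)=\frac1N\sum_{i=1}^N\frac{p}{1+pg_i},\qquad \varrho(p)=\frac1{\hat\gamma(p)}-\frac1p,\qquad p>0 .
\end{equation}
The function $\varrho$ is nonincreasing by the Cauchy--Schwarz inequality. The curve $\eta^{-1}$ consists of the points $(\varrho(p),\hat\gamma(p))$. We extend it by $\infty$ to the left of its range and by $0$ to the right. The OAMP area, in nats per symbol, is
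\begin{equation}
A_{\rm OAMP}=\int_0^\infty\min\{\eta^{-1}(\rho),\phi(\rho)\}\,d\rho .
\end{equation}
We use this only as a definition. No assumption on state evolution, fixed points or matched codes is needed below.

\begin{lemma}[Area]\label{lem:area}
For all $N$, $Q$ and all gains, $-2\le A_{\rm OAMP}-G(Q)/N\le3$.
\end{lemma}

\begin{IEEEproof}
Let $\psi(\rho)=\min\{\eta^{-1}(\rho),1/(1+\rho)\}$ and
\[
F(\rho)=\min_{0\le p\le1}\ \frac1N\sum_{i=1}^N\log\frac{(1+g_i)(1+p\rho)}{1+pg_i}.
\]
The derivative of the objective in $p$ is $\rho/(1+p\rho)-\varrho(p)/(1+p\varrho(p))$, which has the sign of $\rho-\varrho(p)$. So the minimizer is $p=1$ for $\rho<\varrho(1)$, is $p=0$ for $\rho>\varrho(0+)$, and solves $\varrho(p)=\rho$ in between. At the minimizer, $p/(1+p\rho)=\psi(\rho)$ for almost every $\rho$. Since $F(0)=0$, the envelope theorem gives $F(\rho)=\int_0^\rho\psi$.

Each summand is at least $\min\{\log(1+g_i),\log(1+\rho)\}$. Together with the choice $p=1/Q$, this gives
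\[
G(Q)/N\le F(Q-1)\le G(Q)/N+\log2 .
\]
By the I-MMSE identity \cite{GSV} and Lemma~\ref{lem:scalar} with $v=1/Q$,
\[
\int_0^{Q-1}\Big(\frac1{1+\rho}-\phi\Big)d\rho=\int_{Q-1}^\infty\phi\,d\rho\le2 .
\]
Because $\phi\le1/(1+\rho)$, the integrand of $A_{\rm OAMP}$ equals $\min\{\psi,\phi\}$. On $[0,Q-1]$ it lies between $\psi-(1/(1+\rho)-\phi)$ and $\psi$. Beyond $Q-1$ it lies between $0$ and $\phi$. Integration proves the lemma.
\end{IEEEproof}

\section{Rate Limits of Efficient Receivers in Coded LUIS}

\subsection{Lossy Matrices}

Put $\ell=\log(NL)$, and assume $N\ge3$. The next lemma transfers the lossy matrix of \cite{GKPV} to complex Gaussian matrices.

\begin{lemma}[Lossy Gaussian Matrices]\label{lem:lossy}
For every $k$ and every prime $q\ge k$, there are random $M\times N$ matrices $\tilde{\bm Z}_l=\bm Z^0_l+\bm E_l$, $l\le L$, with the following properties.
\begin{enumerate}
\item The entries of $\bm E_l$ are $\CN(0,2k/q^2)$.
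\item The set $\bm Z_l^0\,\Zi^N$ lies in a union of at most $q^{2k}$ cosets of $\Zi^M$.
\item Suppose that a circuit of size $S$ distinguishes $(\tilde{\bm Z}_l)_{l\le L}$, with advantage $\epsilon$, from matrices with independent $\CN(0,2\ell)$ entries. Then a circuit of size polynomial in $S,N,L,k,\log q$ solves $\mathrm{LWE}(k,q)$ with advantage at least $(\epsilon-1/N)/(2ML)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
To \emph{lift} $t\in\mathbb R/\mathbb Z$, draw $X\in t+\mathbb Z$ with probability proportional to $e^{-X^2/(2\ell)}$. If $t$ is an $\mathcal N(0,\ell)$ variable reduced modulo one, its lift is exactly $\mathcal N(0,\ell)$. The density of such a $t$ is
\[
1+2\sum_{j\ge1}e^{-2\pi^2\ell j^2}\cos(2\pi jt),
\]
which is within $3(NL)^{-19}$ of one. So the lifts of $2MNL$ independent uniform variables are within total variation distance $1/N$ of independent $\mathcal N(0,\ell)$ variables.

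Draw a uniform $\bm C\in\mathbb Z_q^{k\times N}$. Form $2ML$ rows $\bm b_i^{\rm T}\bm C/q+\bm e_i^{\rm T}\bmod1$, with independent LWE secrets $\bm b_i$ and errors $\bm e_i$. Lift all entries, and use the lifted rows as the real and imaginary parts of the rows of the $\tilde{\bm Z}_l$. Arrange the $\bm e_i$ into matrices $\bm E_l$ in the same way. This gives the first property.

We have $\bm Z_l^0=\tilde{\bm Z}_l-\bm E_l=\bm K_l+\bm B_l\bm C/q$, where $\bm K_l$ and $\bm B_l$ have entries in $\Zi$. For $\bm u\in\Zi^N$, the coset of $\bm Z_l^0\bm u$ depends only on $\bm C\bm u\bmod q$. The latter takes at most $q^{2k}$ values, which proves the second property.

For the third, replace the $2ML$ rows by uniform rows, one at a time, before lifting. Some replacement changes the acceptance probability by at least $(\epsilon-1/N)/(2ML)$. An LWE challenge with $N$ samples supplies $\bm C$ and that row. All other rows can be generated from $\bm C$.
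\end{IEEEproof}

Let $\varphi$ be the standard complex Gaussian density. For $\Gamma\subset\mathbb C^m$, define
\[
\vol(\Gamma)=\int\sup_{\bm\mu\in\Gamma}\varphi(\bm y-\bm\mu)\,d\bm y .
\]
This quantity is translation invariant, subadditive under unions and multiplicative under Cartesian products. For a disc of radius $r$ in $\mathbb C$ it equals $r^2+\sqrt\pi\,r+1\le(1+r)^2$.

\begin{lemma}[Counting Bound]\label{lem:count}
Fix the matrices $\bm A_l$ and sets $\Gamma_l\subset\mathbb C^M$. For any scheme of rate $R$, even one whose encoder knows the matrices and the past outputs,
\begin{equation}
\Pr\{\text{decoding is correct, and }\bm A_l\bm x_l\in\Gamma_l\text{ for all }l\}\le e^{-LR}\prod_l\vol(\Gamma_l).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Condition on any randomness of the encoder. On the stated event, the output density given any message is at most $\prod_l\sup_{\bm\mu\in\Gamma_l}\varphi(\bm y_l-\bm\mu)$. For each output, the probabilities of the receiver's decisions sum to at most one. Average over the messages and integrate.
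\end{IEEEproof}

\subsection{Strong Converse}

\begin{theorem}[Converse for All Codes]\label{thm:conv}
Consider an LWE-regular sequence of QAM systems, with fast or static fading. For every efficient scheme with
\begin{equation}\label{eq:conv}
R\ \ge\ G(QN)+3M\log\log P,
\end{equation}
the probability of correct decoding tends to zero. If the LWE assumption is made for quantum circuits, the same holds for quantum receivers.
\end{theorem}

\begin{IEEEproof}
Suppose that decoding is correct with probability at least $\epsilon>0$ for infinitely many $N$. Put $k=\lceil\sqrt M\rceil$, and choose a prime $q\in[(PL)^5,2(PL)^5]$. In both cases of LWE-regularity,
\begin{equation}\label{eq:kq}
2k\log q+\log N=o(M).
\end{equation}

\emph{Step 1: the test.} Given $\bm Z_1,\dots,\bm Z_L$, compute $\bm Z_l=\bm T_l\bm W_l$ and set $\bm A_l=\bm D\bm W_l$. For static fading, use $\bm Z_1$ in every block. Send a uniform message through these matrices with fresh noise, and run the receiver. Write $\bm x_l=\frac\Delta2\bm u_l$ as in \eqref{eq:qam}. Accept if decoding is correct and, for all $l$ and $i$,
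\begin{equation}\label{eq:checks}
\|\bm T_l^{-1}\|^2\le N^3L,\qquad|(\bm Z_l\bm u_l)_i|^2\le12\ell^2QN,\qquad|(\bm W_l\bm x_l)_i|^2\le18\ell .
\end{equation}

\emph{Step 2: Gaussian matrices.} If the entries of the $\bm Z_l$ are independent $\CN(0,2\ell)$, the test simulates the true system. By \eqref{eq:smin} with $t=1/(N^2L)$, the first condition fails for some $l$ with probability at most $1/N$.

The codeword is independent of the matrices. Given the codeword, $(\bm Z_l\bm u_l)_i$ is Gaussian with variance at most $4\ell QN$. Also, $|(\bm W_l\bm x_l)_i|^2/\|\bm x_l\|^2$ has the $\mathrm{Beta}(1,N-1)$ law. So each of the other $2ML$ conditions fails with probability at most $e^{-3\ell}=(NL)^{-3}$. The test accepts with probability at least $\epsilon-2/N$.

\emph{Step 3: lossy matrices.} Now let $\bm Z_l=\bm Z_l^0+\bm E_l$ be as in Lemma~\ref{lem:lossy}. By Markov's inequality, $\sum_l\|\bm E_l\|_{\rm F}^2\le2N^3Lk/q^2$ with probability at least $1-1/N$. Fix matrices that satisfy this bound. We may assume that they satisfy the first condition in \eqref{eq:checks}, since otherwise the test rejects. By the choice of $q$, every $\bm x=\frac\Delta2\bm u\in\mathcal S^N$ has
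\begin{equation}\label{eq:tiny}
\|\bm D\bm T_l^{-1}\bm E_l\bm x\|\le1,\qquad\|\bm E_l\bm u\|\le1 .
\end{equation}

Let $m$ be the number of modes with $1+g_i>QN$. Since $\bm T_l$ is lower triangular,
\begin{equation}\label{eq:strong}
(\bm A_l\bm x_l)_{[m]}=\tfrac\Delta2\,\bm D_{[m]}\big((\bm T_l)_{[m]}\big)^{-1}(\bm Z_l^0\bm u_l)_{[m]}+(\bm D\bm T_l^{-1}\bm E_l\bm x_l)_{[m]} .
\end{equation}
If the test accepts, each entry of $\bm Z_l^0\bm u_l$ has modulus at most $r=\sqrt{12\ell^2QN}+1$. A disc of radius $r$ contains at most $(2r+1)^2\le100\ell^2QN$ points of a coset of $\Zi$. So the first term in \eqref{eq:strong} takes at most $q^{2k}(100\ell^2QN)^m$ values, whatever the code. The second term lies in a product of $m$ unit discs, by \eqref{eq:tiny}. For $i>m$, acceptance implies $|(\bm A_l\bm x_l)_i|^2\le18\ell g_i$.

Thus acceptance forces $\bm A_l\bm x_l$ into a set $\Gamma_l$ that does not depend on the message and satisfies
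\begin{equation}\label{eq:vol}
\vol(\Gamma_l)\le q^{2k}(400\ell^2QN)^m\prod_{i>m}\big(1+\sqrt{18\ell g_i}\big)^2\le q^{2k}(400\ell^2)^Me^{G(QN)} .
\end{equation}
We have $\ell=O(\log P)$. Hence \eqref{eq:conv} and \eqref{eq:kq} give $\vol(\Gamma_l)\le e^R/N$ for large $N$. By Lemma~\ref{lem:count}, the test accepts with overall probability at most $2/N$.

\emph{Step 4: contradiction.} The two acceptance probabilities differ by at least $\epsilon-4/N$. By averaging, some fixed message and codeword retain this difference. Build them into the test. It is then a circuit of size $P^{O(1)}$, however complex the encoder is. By Lemma~\ref{lem:lossy}, circuits of size $P^{O(1)}$ solve $\mathrm{LWE}(k,q)$ with advantage $P^{-O(1)}$ for infinitely many $k$, where $q\le P^{O(1)}$.

If $P\le M^{O(1)}$, this contradicts Assumption~\ref{as:poly}. If $\log P\le M^{\kappa/3}$, then $\log P=o(k^\kappa)$, and it contradicts Assumption~\ref{as:sub}. The receiver is run once, on classical data, so the argument also applies to quantum circuits.
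\end{IEEEproof}

The theorem allows any dependence among the symbols, so it covers probabilistic shaping and all sub-constellations of QAM. Its proof also applies to independent Rayleigh fading. There one takes $\bm A_l$ to be a multiple of $\bm Z_l$, reads $g_1$ as $N$ times the entry variance, and sets $m=M$. The bound is then \eqref{eq:conv} with $M\log(QN)$ in place of $G(QN)$.

A ceiling persists for other constellations, and with an informed transmitter. Call a scheme \emph{informed} if its encoder is a circuit of size $P^{O(1)}$ that sees all the matrices in advance, as well as all past outputs.

\begin{theorem}[Side Information and Other Constellations]\label{thm:ext}
Consider an LWE-regular sequence of systems and an efficient scheme, which may be informed. The probability of correct decoding tends to zero in each of the following cases.
\begin{enumerate}
\item $\mathcal S$ is $Q$-QAM and $R\ge M\log(QN^2)+3M\log\log P$.
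\item $\mathcal S$ is any fixed constellation of $Q\ge2$ points with unit average energy, and $R\ge QM(2\log N+3\log\log P)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Follow the preceding proof with $m=M$. Replace the last two conditions in \eqref{eq:checks} by $\max_{i,j}|(\bm Z_l)_{ij}|^2\le6\ell^2$. For Gaussian matrices this fails with probability at most $1/N$, and it does not involve the codeword.

In the first case, the new condition gives $|(\bm Z_l\bm u)_i|^2\le12\ell^2QN^2$ for every $\bm u$ as in \eqref{eq:qam}. So $\vol(\Gamma_l)\le q^{2k}(400\ell^2QN^2)^M$.

In the second case, write $\bm x=\sum_{s\in\mathcal S}s\,\bm u_s$ with $\bm u_s\in\{0,1\}^N$. The bounds \eqref{eq:tiny} hold for $\bm x$ and each $\bm u_s$, because $\|\bm x\|^2\le QN$. Each $\bm Z_l^0\bm u_s$ takes at most $q^{2k}(100\ell^2N^2)^M$ values, and these $Q$ vectors determine $\bm Z_l^0\bm x$. So $\vol(\Gamma_l)\le4^M[q^{2k}(100\ell^2N^2)^M]^Q$.

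In both cases $\vol(\Gamma_l)\le e^R/N$ for large $N$, and Lemma~\ref{lem:count} applies. For an informed scheme, the test in Step 4 runs the encoder itself.
\end{IEEEproof}

\section{Achievable Rates and Optimality}

\subsection{Efficient Schemes}

\begin{theorem}[Achievable Rate]\label{thm:ach}
There is an absolute constant $c_1$ such that every sequence of QAM systems has
\begin{enumerate}
\item a reliable efficient scheme with $R\ge G(\beta Q)-c_1M$ in fast fading;
\item a reliable efficient scheme with $L=1$ and $R\ge G(Q)-c_1M\log N$.
\end{enumerate}
No hardness assumption is needed, and the encoders also have size $P^{O(1)}$.
\end{theorem}

\begin{IEEEproof}
\emph{Part 1.} We use successive cancellation \cite{VG}, decoding the entries of $\bm x$ in the order $N,N-1,\dots,1$. Let the symbols be independent and uniform, and let $\bm a_n$ be column $n$ of $\bm A$. After $x_{n+1},\dots,x_N$ are cancelled, the linear MMSE estimate $\hat x_n$ has conditional mean squared error $v_n=1/(1+\gamma_n)$, where
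\[
\gamma_n=\bm a_n\HH\Big(\bm I+\sum_{j<n}\bm a_j\bm a_j\HH\Big)^{-1}\bm a_n,\qquad\sum_{n=1}^N\log(1+\gamma_n)=C_{\rm Gau}.
\]
Clip the real and imaginary parts of $\hat x_n$ to $[-2,2]$. Let $Y_n$ be the pair $(\hat x_n,v_n)$ rounded to precision $P^{-2}$. It takes $P^{O(1)}$ values.

Put $J=\min\{N,2M+2\}$. Apply Lemma~\ref{lem:scalar} conditionally on the rounded $v_n$, which is independent of $x_n$. Use its first bound for $n>J$ and its second bound for $n\le J$. Since $\log(1+\gamma)-\gamma/(1+\gamma)\le\gamma^2$, we obtain
\begin{equation}\label{eq:sic}
\sum_nI(x_n;Y_n)\ge C_{\rm Gau}-\sum_{n>J}\E\gamma_n^2-2J-\E\sum_{n\le J}\log^+\frac{1+\gamma_n}{Q}-O(1),
\end{equation}
where the last term accounts for rounding.

For $n>J$, dropping $\bm I$ from the definition of $\gamma_n$ can only increase it. The resulting quantity is unchanged when $\bm A$ is multiplied on the left by an invertible matrix. We may therefore replace $\bm A=\bm D\bm T^{-1}\bm Z$ by the Gaussian matrix $\bm Z$. The quantity is then a ratio of independent gamma variables with shapes $M$ and $n-M$. Hence
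\[
\sum_{n>J}\E\gamma_n^2\le\sum_{n\ge2M+3}\frac{M(M+1)}{(n-M-1)(n-M-2)}=M .
\]

Let $\bm A'$ and $\bm W'$ be the first $J$ columns of $\bm A$ and $\bm W$, and let $\theta=\|\bm W'\|^2$. The numbers $1+\gamma_n$, $n\le J$, are the squared diagonal entries of the Cholesky factor of $\bm I+\bm A'{}\HH\bm A'$. By Weyl's inequalities, their logarithms are majorized by the logarithms of the eigenvalues of this matrix. The $i$th eigenvalue is at most $1+\theta g_i$ for $i\le M$, and the others equal one. Convexity gives
\[
\sum_{n\le J}\log^+\frac{1+\gamma_n}Q\le\sum_{i\le M}\log^+\frac{1+\theta g_i}Q\le M\log(1+\beta\theta)+C_{\rm Gau}-G(\beta Q).
\]
For fixed unit vectors $\bm a,\bm b$, we have $\Pr\{|\bm a\HH\bm W'\bm b|^2>t\}\le e^{-(N-1)t}$. A union bound over $1/4$-nets, with at most $9^{2(M+J)}$ pairs, gives $\E\theta=O(M/N)$. So the right side of \eqref{eq:sic} is at least $G(\beta Q)-O(M)$.

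It remains to reach this rate efficiently. Label each symbol by $\log_2Q$ bits, and add independent uniform dithers to all transmitted bits. Consider the channel from a coded bit to $Y_n$, its own dither and the earlier label bits of $x_n$. This gives $N\log_2Q$ binary-input symmetric channels. They are memoryless across the $L$ blocks, and their capacities sum to $\sum_nI(x_n;Y_n)$.

We use the following consequence of the moderate-deviations bound in \cite{MHU}. There are absolute constants $\mu>0$ and $L_0$ such that, for every such channel and every power of two $L\ge L_0$, some polar code of length $L$ has rate within $L^{-\mu}$ of capacity and successive-cancellation error probability at most $2^{-L^\mu}$.

Use one polar code per channel, with $L$ a large enough polynomial in $P$. The total rate loss is at most one. A union bound over the first wrongly decoded code shows that the error probability tends to zero. The transition tables have size $P^{O(1)}$ and are built into the receiver. The dithers can be fixed by averaging.

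\emph{Part 2.} Send fixed symbols in positions $n>M$. In position $n\le M$, send an uncoded symbol from a subgrid with $Q_n$ points. Here $Q_n$ is the largest power of $4$ that is at most $\min\{Q,\max\{1,g_n/N^9\}\}$. The rate is $\sum_n\log Q_n\ge G(Q)-O(M\log N)$.

For $n=M,\dots,1$, cancel the symbols beyond position $n$ and apply $(\bm A_{[n]})^{-1}$ to the first $n$ outputs. Write $\bm Z=\bm T\bm W$ with $\bm Z$ standard Gaussian, so that $(\bm W_{[n]})^{-1}=(\bm Z_{[n]})^{-1}\bm T_{[n]}$. By \eqref{eq:smin} and Markov's inequality, the bounds
\[
\max_n\|(\bm Z_{[n]})^{-1}\|^2\le N^4,\qquad\|\bm T\|^2\le N^3,\qquad\|\bm n\|^2\le N^2
\]
hold with probability at least $1-3/N$. The squared error in $x_n$ is then at most $N^9/g_n$. When $Q_n>1$ this is at most $1/Q_n$, which is less than a quarter of the squared spacing. Rounding recovers every symbol.
\end{IEEEproof}

\subsection{Optimality of the OAMP Area}

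\begin{corollary}[Polynomial-Complexity Capacity]\label{cor:area}
Consider an LWE-regular sequence of QAM systems in fast fading. The bounds of Theorems~\ref{thm:conv} and~\ref{thm:ach} differ by at most
\[
\log M+3\log\log P+c_1=O(\log M)
\]
nats per receive antenna. For large $N$, every reliable efficient scheme satisfies
\begin{equation}
\frac RN\le A_{\rm OAMP}+2+\frac{\log N+3\log\log P}{\beta},
\end{equation}
and some reliable efficient scheme has $R/N\ge A_{\rm OAMP}-3-c_1$.
\end{corollary}

\begin{IEEEproof}
We have $G(t)\le G(st)\le G(t)+M\log s$ for $s\ge1$, and $\log\log P\le\log M$. Combine these facts with Lemma~\ref{lem:area} and the two theorems.
\end{IEEEproof}

\subsection{Necessity of a Hardness Assumption}

The next result uses regularized lattice decoding, as in \cite{JE}.

\begin{theorem}[Equivalence with Lattice Problems]\label{thm:equiv}
Allow quantum circuits as receivers. The following statements are equivalent.
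\begin{enumerate}
\item For some constant $c$, $\mathrm{GapSVP}_{n^c}$ has polynomial-size quantum circuits in infinitely many dimensions $n$.
\item There is a constant $c'$ such that every sequence of QAM systems, defined for all large $N$ and with $P\le M^{O(1)}$, has an efficient scheme with $R\ge C_{\rm LUIS}-c'N\log N$ that is reliable along a subsequence.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Assume the second statement, with $c'\ge0$. Take $M=\lceil N/2\rceil$, $a=2c'+3$, $Q\in[N^a,4N^a)$ and $g_i=Q^2$. Lemma~\ref{lem:cap} gives $C_{\rm LUIS}\ge aN\log N-O(N)$, whereas $G(QN)\le\frac{a+1}2N\log N+O(N)$. The promised rate exceeds $G(QN)$ by at least $N\log N-O(N)$. By Theorem~\ref{thm:conv}, Assumption~\ref{as:poly} fails for quantum circuits. Regev's reduction gives the first statement.

Now assume the first statement. By \cite{LM}, finding a lattice point within distance $\lambda_1/(2\gamma)$ of a target reduces to $\mathrm{GapSVP}_\gamma$ for polynomially bounded $\gamma$, with the dimension increased by at most one. Here $\lambda_1$ is the minimum distance. Smaller dimensions are handled by padding with long orthogonal vectors. So for some $c_2$ and infinitely many $N$, lattices of real rank $2N$ can be decoded efficiently up to distance $\lambda_1/N^{c_2}$.

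Let $\Lambda=\{(\bm A\bm u,\bm u):\bm u\in\Zi^N\}$ and $\bm H=\bm I+\bm A\HH\bm A$. We claim that $\lambda_1(\Lambda)^2>t:=e^{C_{\rm Gau}/N}/36$ with probability tending to one. Computing the volume of an ellipsoid in polar coordinates gives
\[
\E(\bm u\HH\bm H\bm u)^{-N}=\|\bm u\|^{-2N}e^{-C_{\rm Gau}}\qquad(\bm u\ne\bm 0).
\]
Hence $\Pr\{\bm u\HH\bm H\bm u\le t\}\le(36\|\bm u\|^2)^{-N}$. Since $\bm H\succeq\bm I$, only vectors with $\|\bm u\|^2\le t$ matter. For $s\ge1$, the shell $s/2<\|\bm u\|^2\le s$ contains at most $(9s)^N$ points, so it contributes at most $2^{-N}$. There are $O(\log P)=O(N)$ dyadic shells. This proves the claim.

Send uncoded symbols from a subgrid with $Q'$ points and spacing $\Delta'$. Thus $\bm x=\bm x_0+\Delta'\bm u$, with $\bm x_0$ fixed and $\bm u\in\Zi^N$. The target $(\bm y-\bm A\bm x_0,-\bm x_0)$ differs from the point $\Delta'(\bm A\bm u,\bm u)$ of $\Delta'\Lambda$ by $(\bm n,-\bm x)$. This vector has squared norm at most $5N$ with probability tending to one. Decoding therefore succeeds if $6t/Q'\ge5N^{1+2c_2}$. Take the largest admissible $Q'\le Q$, or $Q'=1$ if there is none. The rate is at least $\min\{C_{\rm Gau},N\log Q\}-c'N\log N$, with $c'$ depending only on $c_2$. Lemma~\ref{lem:cap} completes the proof.
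\end{IEEEproof}

\section{Examples}

The following statements are direct evaluations of Lemma~\ref{lem:cap} and Theorems~\ref{thm:conv} and~\ref{thm:ach}.

\begin{itemize}
\item \emph{Fixed load.} Let $\beta>1$ be fixed, $Q\in[N^a,4N^a)$ with $a>0$, and $g_i=Q^\beta$. Then $C_{\rm LUIS}=N\log Q-O(N)$. Under Assumption~\ref{as:poly}, the best efficient scheme attains a fraction of it between $1/\beta-o(1)$ and $(1+1/a)/\beta+o(1)$.

\item \emph{Exact first order at high SNR.} Let the load be bounded, and let $g_i=Q^{e_i}$ with bounded exponents $e_i\ge0$. Suppose that Assumption~\ref{as:sub} holds and $\log N\ll\log Q\ll N^{\kappa/3}$. After division by $N\log Q$, the constrained capacity and the best efficient rate are, up to $o(1)$,
\[
\min\Big\{1,\frac1N\sum_ie_i\Big\}\qquad\text{and}\qquad\frac1N\sum_i\min\{1,e_i\}.
\]
This holds already for $L=1$. The second expression also equals $A_{\rm OAMP}/\log Q+o(1)$. Consider a square matrix with geometrically spaced singular values, the family simulated in \cite{LLP}, and take $e_i=2(N+1-i)/N$. The two limits are $1$ and $3/4$.

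\item \emph{QPSK.} Fix $\epsilon\in(0,1)$, and let $Q=4$, $M=\lceil\epsilon N/\log N\rceil$ and $g_i=N^{2/\epsilon}$. The constrained capacity tends to two bits per symbol. Under Assumption~\ref{as:poly}, no reliable efficient scheme exceeds $\epsilon+o(1)$ nats per symbol.

\item \emph{Massive access.} Fix $Q$ and $b>0$, and suppose that Assumption~\ref{as:sub} holds. Let $M=\lceil(\log N)^{4/\kappa}\rceil$ and $g_i=N^b$, with fast fading. Per receive antenna, the constrained capacity is $b\log N+O(1)$, while the best efficient rate is
\[
\min\{b,1\}\log N+O(\log\log N).
\]
To first order, the efficient rate stops growing when the SNR of one user at one antenna reaches $0$ dB.
\end{itemize}

\section{Conclusion}

Under LWE, we have determined the best efficiently decodable rate of a coded LUIS with QAM and polynomially bounded parameters, up to a logarithmic gap. Within such a gap it equals the OAMP area, and at high SNR it can lie far below the constrained capacity. No choice of code removes this loss. The gap in the converse comes from the range of the entries of $\bm Z^0\bm u$, which is of order $\sqrt{QN}$. Reducing it to a constant would extend the separation to fixed SNR and fixed constellations, and this remains open.

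\end{document}
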